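\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\textbf{Optimal rates for distribution-free tests of restrictions in mean--covariance models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Felipe, Jaenada, Miranda and Pardo (2023) proposed robust estimators and Rao-type tests for models in which only the mean vector and the covariance matrix are specified, and left composite hypotheses open. We determine what any test can achieve if its level must hold for all distributions with the specified moments, with or without total variation contamination of size $\eps$. For a compact parameter set, and at each alternative that has finite fourth moments and is not supported on a quadric, two matrix inequalities describe the optimal separation up to constants. When the model and the restriction are affine in dimension $m$, the optimal rate at interior points without contamination is $n^{-\beta}$, with $\beta$ a rational number in $\{0,1/2\}\cup[2^{-m},1/2-2^{-m}]$. Both ends of the interval are attained for $m\ge2$, and every rational in $(0,1/2)$ occurs in some stationary model. With contamination, the slowest rate in affine problems with $\beta>0$ is exactly $(\eps+1/n)^{2^{-m}}$, and it occurs at Gaussian data. A known bound on a moment of order less than four does not restore the rate $n^{-1/2}$. We also find the order of the smallest maximum bias of a Fisher consistent functional.
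\end{abstract}

\section{Introduction}

Suppose that $Y_1,\dots,Y_n$ is a random sample from an $m$-dimensional distribution about which we assume only that
\begin{equation}\label{model}
E[Y]=\mu(\theta),\qquad Cov[Y]=\Sigma(\theta),\qquad \theta\in\Theta\subset\mathbb{R}^d .
\end{equation}
Zhang (2019) estimated $\theta$ by maximizing the Gaussian likelihood. Castilla and Zografos (2022) replaced that likelihood by the density power divergence of Basu et al.\ (1998). Felipe et al.\ (2023) added restrictions on $\theta$, studied influence functions, and proposed Rao-type tests of simple hypotheses, with a power calculation at distance $n^{-1/2}$. They left the theory for composite hypotheses
\begin{equation}\label{null}
H_0:\ g(\theta)=b
\end{equation}
to future work. Their limit theorems for the tests are stated under (\ref{model}), but the expectations in the proofs are Gaussian, and this matters (Remark \ref{rem:source}). We therefore ask how much power and robustness any procedure can have if it is valid under (\ref{model}) alone.

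The answer depends on the structure of the model. Consider a test for the covariance of two centered variables with bounded variances, and suppose that the data happen to be Gaussian. If both variances are known, departures of order $n^{-1/2}$ can be detected. If neither is known, some fixed departures can never be detected. If exactly one is known, the optimal order turns out to be $n^{-1/4}$.

Our results are as follows. The set $\Theta$ is compact, tests must keep their level uniformly over the null hypothesis, and power is evaluated at a fixed distribution that has finite fourth moments and is not supported on a quadric.

\begin{enumerate}
\item For continuous $\mu$, $\Sigma$ and $g$, we describe up to constants the values $b$ that cannot be rejected, jointly in $n$ and the contamination level $\eps$ (Theorem \ref{thm:main}). The same description gives the smallest maximum bias (Theorem \ref{thm:bias}).
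\item For affine $\mu$, $\Sigma$ and $g$, at interior points and with $\eps=0$, the optimal rate is $n^{-\beta}$. The exponent is rational and lies in $\{0,1/2\}\cup[2^{-m},1/2-2^{-m}]$. We give exact criteria for $\beta=0$ and $\beta=1/2$ (Theorem \ref{thm:affine}). Under a known bound on a moment of order $p\in(2,4)$, the exponent becomes $\beta+(1-2\beta)(1-2/p)$ (Theorem \ref{thm:p}).
\item Examples attain both ends of the interval and, as $m$ varies, every rational in $(0,1/2)$. In the slowest example the rate is $(\eps+1/n)^{2^{-m}}$. There, a consistent test of one fixed hypothesis exists, but every valid test needs more than $2^{2^m}$ observations to reach a power of twice its level at $\mathcal N(0,I)$.
\end{enumerate}

The case $\beta=0$ is the phenomenon of Bahadur and Savage (1956). Romano (2004) and Bertanha and Moreira (2020) gave general conditions for such impossibility, and Donoho (1988) showed that one-sided inference can survive it. At the other extreme, Ronchetti and Trojani (2001) and Kitamura et al.\ (2013) treated robustness in moment models on the scale $n^{-1/2}$.

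For a mean with bounded covariance, the error $\sqrt{\eps}+n^{-1/2}$ is well known (Steinhardt et al., 2018; Lugosi and Mendelson, 2021). It is the case $m=1$ of our slowest example. Devroye et al.\ (2016) obtained the rates for a mean with fewer than two moments, which correspond to $\beta=0$ in Theorem \ref{thm:p}. Recent limits on adaptive confidence intervals under weak tail assumptions appear in Hammouda et al.\ (2026) and Ma et al.\ (2026). To our knowledge, the optimal rates for a general restriction in (\ref{model}), and their classification, are new.

Several tools are borrowed. The use of a known covariance to control the effect of outliers on the mean comes from Diakonikolas et al.\ (2019). Truncation at a quantile of an independent subsample is used by Lugosi and Mendelson (2021). The reduction of maximum bias to a modulus of continuity follows Donoho and Liu (1988) and He and Simpson (1993). The powers $2^{-m}$ come from the semidefinite error bound of Sturm (2000), and our slowest example adapts his extremal system. See Drusvyatskiy and Wolkowicz (2017) and Nishijima et al.\ (2026) for that theory.

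Section 2 gives the general bounds for tests and Section 3 treats maximum bias. Section 4 classifies affine models, Section 5 contains the examples, and Section 6 concludes. The two main technical proofs are in the Appendix.

\section{Optimal separation in mean--covariance models}

Throughout, $\Theta$ is compact, $\mu$, $\Sigma$ and $g:\Theta\to\mathbb{R}$ are continuous, $\Sigma(\theta)$ is positive definite, and $\theta\mapsto(\mu(\theta),\Sigma(\theta))$ is injective. Let $\M(\theta)$ be the set of all distributions satisfying (\ref{model}), and put
\[
\M_\eps(\theta)=\{F:\ \TV(F,Q)\le\eps\text{ for some }Q\in\M(\theta)\},
\]
where $\TV(F,Q)=\sup_A|F(A)-Q(A)|$. Fix $\alpha\in(0,1/2)$. A test of (\ref{null}) is \emph{valid} if it rejects with probability at most $\alpha$ under $F^n$, for all $F\in\M_\eps(\theta)$ and all $\theta$ with $g(\theta)=b$.

\begin{definition}
The separation radius $r_n(\eps,P)$ at $P\in\M(\theta_0)$ is the supremum of $|b-g(\theta_0)|$ over those $b\in g(\Theta)$ for which no valid test has power at least $1-\alpha$ under $P^n$. We call $P$ regular if it has finite fourth moments and no nonzero polynomial of degree at most two vanishes $P$-almost surely.
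\end{definition}

We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the operator norm and $|\nu|$ for the mass of a positive measure. We also put
\[
s=n^{-1/2},\qquad \eta=\eps+1/n,\qquad z=y-\mu(\theta_0),\qquad T_\nu=\int zz^T\,d\nu .
\]
Positive constants $c,C,K$, and those implicit in $\asymp$, may depend on the model, $P$ and $\alpha$, but not on $n$ or $\eps$. Orders refer to $\eta\to0$.

The tails of $P$ enter through a single matrix. Its construction follows the argument of Kiefer and Wolfowitz (1960).

\begin{lemma}\label{lem:tail}
Let $P\in\M(\theta_0)$ and $\eps>0$. Among the matrices $T_\nu$ with $0\le\nu\le P$ and $|\nu|\le\eps$, exactly one has maximal determinant. Denote it by $T_P(\eps)$, and set $T_P(0)=0$. Let $L\ge1$ and $0\le\nu\le P$.
\begin{enumerate}
\item[(a)] If $|\nu|\le L\eps$, then $\tr(T_P(\eps)^{-1}T_\nu)\le mL$, so $T_\nu\preceq mL\,T_P(\eps)$. In particular, $\eps\Sigma(\theta_0)\preceq mT_P(\eps)$.
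\item[(b)] If $\kappa=E_P|z|^4<\infty$, then $\|T_\nu\|\le(\kappa|\nu|)^{1/2}$. If also $|\nu|\le L\eta$, where now $\eps\ge0$, then $T_\nu\preceq mL\,T_P(\eps)+(\kappa L)^{1/2}sI$.
\end{enumerate}
\end{lemma}

\begin{proof}
The densities $d\nu/dP$ form a convex weak$^*$ compact set. Hence the matrices form a convex compact set, and it contains a positive multiple of $\Sigma(\theta_0)$. The strictly concave function $\log\det$ has a unique maximizer $T$ on it. The first order condition is $\tr(T^{-1}T')\le m$ for all $T'$ in the set. Applying this to $\nu/L$ gives (a).

The first claim of (b) is the Cauchy--Schwarz inequality. For the second, apply (a) to $(\eps/\eta)\nu$ and the first claim to $(n\eta)^{-1}\nu$.
\end{proof}

For elliptical $P$, uniqueness and invariance show that $T_P(\eps)$ is a multiple of $\Sigma(\theta_0)$. For Gaussian $P$ the multiple has order $\eps\log(1/\eps)$.

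For $\theta\in\Theta$ write $a=\mu(\theta)-\mu(\theta_0)$ and $D=\Sigma(\theta)-\Sigma(\theta_0)$. For $x,t\ge0$ and a matrix $\Gamma\succeq0$, define
\begin{align*}
\E(x,\Gamma,t)&=\{\theta\in\Theta:\ D+\Gamma\succeq0,\quad aa^T\preceq x(D+\Gamma)+t^2I\},\\
\Omega(x,\Gamma,t)&=\max\{|g(\theta)-g(\theta_0)|:\ \theta\in\E(x,\Gamma,t)\}.
\end{align*}
Both are increasing in each argument. The condition on $D$ is one-sided because unobserved mass can add second moments but cannot remove them. From now on,
\[
G=T_P(\eps)+sI .
\]

\begin{proposition}\label{prop:lower}
Let $P\in\M(\theta_0)$ be regular and let $\gamma>0$. There is $c>0$ such that, for all $n$, all $\eps\le1/8$ and all $\theta\in\E(c\eps,cG,cs)$, some $F\in\M_\eps(\theta)$ satisfies $\TV(F^n,P^n)\le\gamma$.
\end{proposition}

\begin{proof}
The construction is given in Appendix A.
\end{proof}

The matching test uses truncated residuals. Their expectations are unknown under (\ref{model}), so it checks inequalities that these expectations must satisfy.

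\begin{definition}\label{def:region}
Let $V$ be positive definite, $\delta=\alpha/4$ and $\bar\mu=\max_\Theta|\mu|$. Put
\[
w(y)=1\{y^TV^{-1}y\le1\},\qquad \rho(y)=(|y|+\bar\mu)^4w(y),\qquad V_*=2V+2\bar\mu^2I .
\]
With $u=y-\mu(\theta)$, let $\bar w$, $\bar\rho$, $U_n(\theta)$ and $S_n(\theta)$ be the sample means of $w$, $\rho$, $uw$ and $uu^Tw$. Set
\[
\tilde q=\eps+2(1-\bar w)+\frac1{n\delta},\qquad
\tilde\kappa=2\bar\rho+\frac{\|V_*\|^2}{n\delta},\qquad
e_n=\Big(\frac{\tilde\kappa}{n\delta}\Big)^{1/2},
\]
\[
A_n(\theta)=\Sigma(\theta)-S_n(\theta)+\eps V_*+e_nI,\qquad
N_n=12\eps^2V_*+\frac{3\tilde\kappa^{1/2}}{n\delta}I .
\]
The confidence region is
\[
\C_n=\{\theta\in\Theta:\ A_n(\theta)\succeq0,\quad U_n(\theta)U_n(\theta)^T\preceq3\tilde qA_n(\theta)+N_n\},
\]
and the associated test rejects (\ref{null}) when $b\notin g(\C_n)$.
\end{definition}

\begin{proposition}\label{prop:upper}
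(a) For all $n,\eps,V,\theta$ and $F\in\M_\eps(\theta)$, we have $F^n(\theta\in\C_n)\ge1-\alpha$.

(b) Let $P\in\M(\theta_0)$ have finite fourth moments, and let $L\ge1$. There is $K$ with the following property. If
\begin{equation}\label{Vcond}
\eta\le1/K,\qquad P(w=0)\le L\eta,\qquad \eta\|V\|^2\le L,
\end{equation}
and $\TV(F,P)\le\eps$, then $\C_n\subset\E(K\eps,K(G+\eps V),Ks)$ with $F^n$-probability at least $1-\alpha$.
\end{proposition}

\begin{proof}
Both parts are proved in Appendix B.
\end{proof}

\begin{theorem}\label{thm:main}
(i) For each regular $P\in\M(\theta_0)$ there are $c,K>0$ such that, for $\eta\le1/K$,
\[
\Omega(c\eps,cG,cs)\ \le\ r_n(\eps,P)\ \le\ \Omega(K\eps,KG,Ks).
\]
The tests giving the upper bound have power at least $1-\alpha$ at every $F$ with $\TV(F,P)\le\eps$.

(ii) One family of valid tests, which does not depend on $P$, attains the upper bound at every regular $P$ with $G$ replaced by $\|G\|I$. This replacement affects only the constants if $\eps=0$, if $m=1$, or if $P$ is elliptical.
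\end{theorem}

\begin{proof}
(i) Apply Proposition \ref{prop:lower} with $\gamma<1-2\alpha$. If $\theta\in\E(c\eps,cG,cs)$, every valid test of the value $b=g(\theta)$ has power at most $\alpha+\gamma<1-\alpha$ at $P$. This is the lower bound.

For the upper bound, put $T=T_P(\eta)$ and $V=2mT/\eta+2\bar\mu^2I$. We have $P(z^TT^{-1}z>m/\eta)\le\eta$, since otherwise a part of $P$ of mass $\eta$ on this event would contradict Lemma \ref{lem:tail}(a). Outside this event $yy^T\preceq V$, so $P(w=0)\le\eta$. Lemma \ref{lem:tail} also gives $\eta\|V\|^2\le C$ and $\eps V\preceq CG$. Proposition \ref{prop:upper} now applies.

(ii) Let $N=\lfloor n/2\rfloor$, $k=\lceil4\eps(N+1)+8/\alpha\rceil$ and $x=k/(N+1)$, so that $4\eta\le x\le C\eta$. Let $R$ be the $k$-th largest of $|Y_1|,\dots,|Y_N|$, with $R=0$ if $k>N$. Apply Definition \ref{def:region} to the remaining observations, with $V=(R^2+1)I$ and $\alpha/2$ in place of $\alpha$. Validity follows by conditioning on $R$.

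For small $\eta$ we have $k\le N$. The quantile transformation gives
\[
F(|Y|>R)\le X\le F(|Y|\ge R),
\]
where $X$ is the $k$-th smallest of $N$ uniform variables. It has mean $x$ and variance at most $x^2/k$. So $x/2\le X\le3x/2$ with probability at least $1-\alpha/2$. On this event, if $\TV(F,P)\le\eps$, then $P(|Y|>R)\le C\eta$ and $P(|Y|\ge R)\ge\eta$. The last inequality gives $\eta R^4\le E_P|Y|^4$ and, by Lemma \ref{lem:tail}(a), $\eps(R^2+1)\le C\|G\|$. Proposition \ref{prop:upper}(b) completes the proof.
\end{proof}

\section{Maximum bias of Fisher consistent functionals}

A functional $\Phi$ is Fisher consistent for $g$ if $\Phi(Q)=g(\theta)$ for all $\theta$ and all $Q\in\M(\theta)$. Its maximum bias at $P\in\M(\theta_0)$ is
\[
B_\Phi(\eps,P)=\sup\{|\Phi(F)-g(\theta_0)|:\ \TV(F,P)\le\eps\}.
\]
The next result requires no regularity of $P$.

\begin{theorem}\label{thm:bias}
Let $0<\eps\le1/12$ and $P\in\M(\theta_0)$. Every Fisher consistent $\Phi$ satisfies
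\[
B_\Phi(\eps,P)\ge\Omega(\eps/2,\,T_P(\eps)/8,\,0).
\]
One Fisher consistent functional $\Phi_*$, depending on neither $P$ nor $\eps$, satisfies
\[
B_{\Phi_*}(\eps,P)\le\Omega(12\eps,\,6mT_P(\eps),\,0).
\]
\end{theorem}

\begin{proof}
If $\theta\in\E(\eps/2,T_P(\eps)/8,0)$, Lemma \ref{lem:build} in Appendix A, with $h=0$ and $\zeta=\eps$, gives $Q\in\M(\theta)$ with $\TV(Q,P)\le\eps$. This proves the lower bound.

Conversely, let $Q\in\M(\theta)$ and $\TV(Q,P)\le3\eps$. Write $Q=P-\nu+\xi$, with $0\le\nu\le P$, $\xi\ge0$ and $|\nu|=|\xi|\le3\eps$. Then $a=\int z\,d\xi-\int z\,d\nu$ and $D+aa^T=T_\xi-T_\nu$. By Cauchy--Schwarz,
\[
aa^T\preceq6\eps(T_\xi+T_\nu)=6\eps(D+aa^T+2T_\nu).
\]
Hence $aa^T\preceq12\eps(D+2T_\nu)$. By Lemma \ref{lem:tail}(a), $\theta$ lies in the closed set $\E(12\eps,6mT_P(\eps),0)$.

Given $F$, choose $Q_j\in\M(\theta_j)$ such that $\TV(F,Q_j)$ tends to its infimum over the model and $\theta_j$ converges. Take $Q_j=F$ if $F$ belongs to the model. Put $\Phi_*(F)=g(\lim\theta_j)$. If $\TV(F,P)\le\eps$, then $\TV(Q_j,P)\le3\eps$ for large $j$, and the upper bound follows.
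\end{proof}

\section{Classification of the rates in affine models}

In this section $\Theta$ is convex, $\theta_0$ is an interior point, and $\mu$, $\Sigma$, $g$ are affine. Their linear parts are $x\mapsto\mu'x$, $x\mapsto\Sigma'x$ and $x\mapsto\ell^Tx$, with $\ell\ne0$. Let $W=\ker\mu'$. Our injectivity assumption implies that $\Sigma'$ is injective on $W$.

If $\theta\in\E(x,\Gamma,t)$ and $0<\lambda\le1$, then $\theta_0+\lambda(\theta-\theta_0)\in\E(\lambda x,\lambda\Gamma,\lambda t)$. Thus $\Omega(\lambda x,\lambda\Gamma,\lambda t)\ge\lambda\Omega(x,\Gamma,t)$. The two bounds of Theorem \ref{thm:bias} therefore differ by a factor of at most $48m$, and for regular $P$ Theorem \ref{thm:main} becomes
\begin{equation}\label{exact}
r_n(\eps,P)\asymp\Omega(\eps,G,s).
\end{equation}

We use the following form of Sturm (2000, Theorem 3.3), combined with his bound $m-1$ on the singularity degree.

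\begin{lemma}[Sturm]\label{lem:sturm}
Let $\mathcal L$ be a linear subspace, and $\mathcal B$ a bounded subset, of the symmetric $m\times m$ matrices. There is $C$ with the following property. If $X\in\mathcal B$, $0<t\le1$, $X\succeq-tI$ and $\operatorname{dist}(X,\mathcal L)\le t$, then some $X_0\in\mathcal L$ satisfies $X_0\succeq0$ and $\|X-X_0\|\le Ct^{2^{1-m}}$.
\end{lemma}

\begin{theorem}\label{thm:affine}
There is a rational number $\beta$, depending only on $(\mu',\Sigma',\ell)$, such that for every interior $\theta_0$ and every regular $P\in\M(\theta_0)$,
\[
r_n(0,P)\asymp n^{-\beta}\qquad\text{and}\qquad r_n(\eps,P)\le C(\eps+1/n)^{\beta}.
\]
Moreover:
\begin{enumerate}
\item[(a)] $\beta=0$ if and only if some $x\in W$ has $\Sigma'x\succeq0$ and $\ell^Tx\ne0$.
\item[(b)] $\beta=1/2$ if and only if there are $Z_+,Z_-\succeq0$ such that $\pm\ell^Tx+\tr(Z_\pm\Sigma'x)=0$ for all $x\in W$.
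\item[(c)] In all other cases, $2^{-m}\le\beta\le1/2-2^{-m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\omega(t)=\Omega(0,tI,t)$ and
\[
f_\pm(t)=\max\{\pm\ell^Tx:\ x\in W,\ |x|\le1,\ \Sigma'x\succeq-tI\},\qquad f=\max(f_+,f_-).
\]
We first show that $\omega(t)\asymp t+f(t)$ as $t\to0$. For the lower bound, use the points $\theta_0+ct\ell$ and $\theta_0+cx$, with $x$ feasible for $f_\pm(t)$. For the upper bound, let $\theta\in\E(0,tI,t)$. Since $|a|\le t$, the vector $\theta-\theta_0$ is within $Ct$ of some $x\in W$. Then $|x|\le C'$ and $\Sigma'x\succeq-C'tI$, so $x/C'$ is feasible.

The function $t+f(t)$ is positive and semialgebraic. By its Puiseux expansion it is asymptotic to a positive constant times a rational power of $t$ (Bochnak et al., 1998). It lies between $t$ and a constant, so
\begin{equation}\label{omega}
\omega(t)\asymp t^{2\beta}\quad\text{for a rational }\beta\in[0,1/2].
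\end{equation}
By (\ref{exact}), $r_n(0,P)\asymp\omega(s)\asymp n^{-\beta}$. Also $\|G\|\le C\sqrt\eta$ and $D$ is bounded, so $\E(\eps,G,s)\subset\E(0,tI,t)$ with $t=C'\sqrt\eta$. This gives the bound for general $\eps$.

If the condition in (a) holds, then $f$ is bounded away from zero and $\beta=0$. Suppose that it fails, and let $x$ be feasible for $f_\pm(t)$. Lemma \ref{lem:sturm} with $\mathcal L=\Sigma'(W)$ gives $x_0\in W$ with $\Sigma'x_0\succeq0$ and $|x-x_0|\le Ct^{2^{1-m}}$. Since $\ell^Tx_0=0$, we obtain $f(t)\le Ct^{2^{1-m}}$, and so $\beta\ge2^{-m}$.

For the remaining claims, let $\mathcal A$ be the adjoint of $\Sigma'|_W$, and let $\ell_W$ be the projection of $\ell$ on $W$. The minimax theorem gives
\[
f_+(t)=\max_{x\in W,\,|x|\le1}\ \inf_{Z\succeq0}\{\ell^Tx+\tr(Z(\Sigma'x+tI))\}
=\min_{Z\succeq0}\{|\ell_W+\mathcal AZ|+t\tr Z\}.
\]
The minimum is attained because $t>0$. If $Z_+$ exists as in (b), then $f_+(t)\le t\tr Z_+$.

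Suppose that $Z_+$ does not exist. Then $\ell_W\ne0$ and $f_+(t)>0$. Let $Z$ be a minimizer, and put $\lambda=t/f_+(t)$ and $X=\lambda Z$. We have
\[
X\succeq0,\qquad \tr X\le1,\qquad |\lambda\ell_W+\mathcal AX|\le t .
\]
Thus $X$ is within $Ct$ of the subspace $\{X':\mathcal AX'\in\mathbb{R}\ell_W\}$. Lemma \ref{lem:sturm} gives $X_0\succeq0$ with $\mathcal AX_0=\lambda_0\ell_W$ and $\|X-X_0\|\le Ct^{2^{1-m}}$. Here $\lambda_0\ge0$, since otherwise $X_0/|\lambda_0|$ would serve as $Z_+$. Therefore
\[
\lambda|\ell_W|\le|(\lambda+\lambda_0)\ell_W|\le t+Ct^{2^{1-m}},
\]
which gives $f_+(t)\ge ct^{1-2^{1-m}}$. The same argument applies to $f_-$. So $\beta=1/2$ if both matrices in (b) exist, and $\beta\le1/2-2^{-m}$ otherwise.
\end{proof}

\begin{remark}
Intermediate rates are caused by nuisance parameters. If $\beta>0$ for every $\ell$, then $\Sigma'x$ has a negative eigenvalue for every unit vector $x\in W$. By compactness $f(t)\le Ct$, so $\beta=1/2$ for every $\ell$.
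\end{remark}

The slow rates persist when the second moments are uniformly integrable over the model.

\begin{theorem}\label{thm:p}
In the setting of Theorem \ref{thm:affine}, let $\eps=0$, $2<p<4$ and $E_P|Y|^p<B<\infty$. Require tests to keep their level only at null distributions with $E|Y|^p\le B$. Then the separation radius at $P$ has exact order
\[
n^{-\beta-(1-2\beta)(1-2/p)} .
\]
In particular, it has order $n^{-1/2}$ if and only if $\beta=1/2$.
\end{theorem}

\begin{proof}
Constants may now depend on $p$ and $B$. Put $k_n=n^{-(1-2/p)}$ and $t=s/k_n$, which tends to zero. By (\ref{omega}), the stated order is that of $k_n\omega(t)$.

For the lower bound, let $\theta'$ attain $\omega(t)$ and put $\theta=\theta_0+\lambda k_n(\theta'-\theta_0)$. Here $0<\lambda\le c$, with $c$ from Proposition \ref{prop:lower} for some $\gamma<1-2\alpha$. Then $\theta\in\E(0,csI,cs)$ and $\|D\|\le C\lambda k_n$. Since $\eps=0$, the distribution built in Appendix A satisfies $F=Q\le(1+Cs)P+\xi$. The measure $\xi$ is $\zeta=c/n$ times a Gaussian distribution, and
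\[
T_\xi=D+aa^T+csI+\zeta\Sigma(\theta_0),\qquad \|T_\xi\|\le(C\lambda+o(1))k_n .
\]
The equivalence of Gaussian moments gives
\[
\int|z|^p\,d\xi\le C\zeta^{1-p/2}\|T_\xi\|^{p/2}\le C'(\lambda+o(1))^{p/2}.
\]
Hence $E_Q|Y|^p\le B$ for a small fixed $\lambda$ and all large $n$. The radius is therefore at least $\lambda k_n\omega(t)$.

For the upper bound, take $V$ as in the proof of Theorem \ref{thm:main}(i), and add to Definition \ref{def:region} the condition
\[
\|A_n(\theta)\|\le(B^{1/p}+\bar\mu)^2\,\tilde q^{\,1-2/p}+2e_n .
\]
By (\ref{B1}) and H\"older's inequality, the true parameter satisfies it on the event used in Appendix B. So coverage is preserved.

Under $P$, on the corresponding event, every retained $\theta$ lies in $\E(0,KsI,Ks)$. By (\ref{B2}) and (\ref{B3}) it satisfies $\|A_n(\theta)-D\|\le Cs$. The added condition gives $\|D\|\le Ck_n$, and injectivity gives $|\theta-\theta_0|\le Ck_n$. For a large constant $C'$, the point $\theta_0+(\theta-\theta_0)/(C'k_n)$ thus lies in $\E(0,tI,t)$. Consequently $|g(\theta)-g(\theta_0)|\le C'k_n\omega(t)$.
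\end{proof}

\section{Examples}

In the first three examples $\Sigma(\theta)=I+\Delta(\theta)$, where $\Delta$ is symmetric and linear in $\theta$, and unspecified entries are zero. The parameter set is $\Theta=\{\theta:\|\Delta(\theta)\|\le1/2,\ |\mu(\theta)|\le1/2\}$, so all covariance eigenvalues lie in $[1/2,3/2]$.

\subsection{The slowest rate}

Let $m\ge1$, $\theta\in\mathbb{R}^{m+1}$, $g(\theta)=\theta_m$, $\mu(\theta)=(0,\dots,0,\theta_1)^T$, and
\[
\Delta_{kk}=\theta_k,\quad \Delta_{km}=\theta_{k+1}\quad(k<m),\qquad \Delta_{mm}=\theta_{m+1}.
\]

\begin{theorem}\label{thm:slow}
In this model the following hold.
\begin{enumerate}
\item[(a)] At every regular $P$ with an interior parameter, $r_n(\eps,P)\asymp(\eps+1/n)^{2^{-m}}$.
\item[(b)] Let $\eps=0$. There are valid tests of $\theta_m=1/32$ whose power at $\mathcal N(0,I)$ tends to one. Any valid test with power at least $2\alpha$ there has $n\ge2^{2^m+m+3}$.
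\item[(c)] For $0<\eps\le2^{-m-4}$ there is a Gaussian distribution $H$ such that every Fisher consistent $\Phi$ satisfies
\[
\Phi\big((1-\eps)\mathcal N(0,I)+\eps H\big)-\Phi\big(\mathcal N(0,I)\big)\ge\eps^{2^{-m}}/16 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $x_1=0$ and $\Delta(x)\succeq0$, the $2\times2$ minors give successively $x_2=\dots=x_m=0$. By Theorem \ref{thm:affine}, $\beta\ge2^{-m}$. This gives the upper bound in (a). It holds for every level, so letting the level decrease slowly gives the first claim of (b).

For $0<b\le1/16$ put $b_j=2^{-j-4}(16b)^{2^j}$, $0\le j\le m$. Then $b_0=b$ and $b_j^2/b_{j+1}=2^{-j-3}$. Let
\[
\theta^b=(b_{m-1},\dots,b_0,1/4),\qquad \zeta=b_m,\qquad a=\mu(\theta^b),\qquad \Delta=\Delta(\theta^b).
\]
The leading $(m-1)\times(m-1)$ block of $\Delta-aa^T/\zeta$ is diagonal and positive. Its Schur complement is $1/4-\sum_{j<m}b_j^2/b_{j+1}>0$. Hence $aa^T\preceq\zeta\Delta$. Also $\tr\Delta\le5/16$ and $|a|\le1/16$, so $\theta^b\in\Theta$. The mixture
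\[
Q_b=(1-\zeta)\,\mathcal N(0,I)+\zeta\,\mathcal N\Big(\frac a\zeta,\ I+\frac{\Delta+aa^T}{\zeta}-\frac{aa^T}{\zeta^2}\Big)
\]
is therefore well defined and belongs to $\M(\theta^b)$. Moreover,
\[
g(\theta^b)=b=(2^{m+4}\zeta)^{2^{-m}}/16 .
\]

Choosing $b$ so that $\zeta=\eps$ proves (c). Choosing $\zeta=\eta$ gives $\theta_0+\lambda\theta^b\in\E(\eps,0,s)$ for a small fixed $\lambda$, and (\ref{exact}) completes (a).

Finally, $Q_b^n\ge(1-\zeta)^n\mathcal N(0,I)^n$. A valid test of $\theta_m=b$ thus has power at most $\alpha(1-\zeta)^{-n}$ at $\mathcal N(0,I)$, and power $2\alpha$ requires $n\ge1/(2\zeta)$. For $b=1/32$ we have $\zeta=2^{-2^m-m-4}$.
\end{proof}

For $m=8$, the bound in (b) exceeds $10^{80}$.

\subsection{Stationary models and rational exponents}

Fix integers $0<j<k$ and let $m=k+1$. The observation is a centered stationary series of length $m$. The variance of its $k$-th difference is known, and we test the variance of its $j$-th difference.

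Formally, for a symmetric Toeplitz matrix $M$, let $v_i(M)$ be its quadratic form at the coefficient vector of an $i$-th difference. We take $\mu=0$, let $\Delta$ range over the Toeplitz matrices with $v_k(\Delta)=0$, and put $g=v_j(\Sigma)$.

\begin{proposition}
In this model $\beta=j/(2k)$. At a Gaussian $P$ with an interior parameter,
\[
r_n(\eps,P)\asymp\big(n^{-1/2}+\eps\log(1/\eps)\big)^{j/k}.
\]
\end{proposition}

\begin{proof}
By the Carath\'eodory--Toeplitz theorem, a positive semidefinite Toeplitz matrix has entries $M_{il}=\int\cos((i-l)\phi)\,d\xi(\phi)$ for a finite positive measure $\xi$. Then $v_i(M)=\int(2-2\cos\phi)^i\,d\xi$.

Suppose that $M=D+tI\succeq0$, with $D$ bounded and $v_k(D)=0$. Then $|\xi|\le C$ and $v_k(M)=tv_k(I)$. H\"older's inequality gives $0\le v_j(M)\le Ct^{j/k}$, so $|v_j(D)|\le C't^{j/k}$.

Conversely, choose $\phi$ with $(2-2\cos\phi)^k=tv_k(I)$, and put $D=(\cos((i-l)\phi))_{i,l}-tI$. This matrix is bounded and satisfies $D\succeq-tI$, $v_k(D)=0$ and $v_j(D)\asymp t^{j/k}$. Hence $\omega(t)\asymp t^{j/k}$. Since $a=0$ throughout the model, both claims follow from (\ref{exact}).
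\end{proof}

\subsection{The fastest rate below $n^{-1/2}$}

Let $m\ge2$, $\theta\in\mathbb{R}^m$, $\mu=0$, $g(\theta)=\theta_1$, and
\[
\Delta_{1k}=\theta_{k-1},\qquad \Delta_{kk}=\theta_k\qquad(2\le k\le m).
\]
If $|x|\le1$ and $\Delta(x)\succeq-tI$, then $x_{k-1}^2\le t(x_k+t)$. By induction, $|x_{m-i}|\le Ct^{1-2^{-i}}$ for $0\le i<m$.

Conversely, the bounded vector with $x_{m-i}=(t/m)^{1-2^{-i}}$ has $x_{k-1}^2/x_k=t/m$ for $2\le k\le m$. A Schur complement shows that $\Delta(x)\succeq-tI$. Thus $f(t)\asymp t^{1-2^{1-m}}$ and
\[
\beta=1/2-2^{-m}.
\]
For $m=2$ this is the example of the Introduction with one known variance. Its other two cases follow from parts (a) and (b) of Theorem \ref{thm:affine}.

\subsection{Exponential and Poisson moment structures}

Let $m=d=1$ and $\mu(\theta)=g(\theta)=\theta$, let the variance be a Lipschitz function of $\theta$, and let $\theta_0$ be interior. Then $|D|\le C|a|$, and $\eps\le CT_P(\eps)$ by Lemma \ref{lem:tail}.

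Fix $\lambda>0$. Membership in $\E(\lambda\eps,\lambda G,\lambda s)$ implies $a^2\le C(\eps|a|+\eps G+s^2)$, so $|a|\le C(\sqrt{\eps G}+s)$. Conversely, if $|a|=c(\sqrt{\eps G}+s)$ with $c$ small, then $|D|\le\lambda G/2$ and membership follows. Since $\sqrt{\eps s}\le\eps+s$, Theorem \ref{thm:main} gives, for regular $P$,
\[
r_n(\eps,P)\asymp n^{-1/2}+\sqrt{\eps T_P(\eps)} .
\]
The same calculation with $s=0$ shows that the smallest maximum bias has order $\sqrt{\eps T_P(\eps)}$.

Here $T_P(\eps)$ is the integral over $(0,\eps)$ of the squared upper quantile function of $|z|$. The order of the bias is therefore
\[
\eps\log(1/\eps)\ \text{ at an exponential law},\qquad
\frac{\eps\log(1/\eps)}{\log\log(1/\eps)}\ \text{ at a Poisson law}.
\]
In the two univariate examples of Felipe et al.\ (2023), no functional that is Fisher consistent under (\ref{model}) has maximum bias $O(\eps)$ in total variation.

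\begin{remark}\label{rem:source}
The bounded Gaussian divergence score gives up Fisher consistency. In the exponential model, with $Z=(Y-\theta)/\theta$ and tuning parameter $\tau$, the score of Felipe et al.\ (2023, Section 4.1) is a positive multiple of
\[
(Z^2+Z-1)e^{-\tau Z^2/2}+\tau(1+\tau)^{-3/2}.
\]
Since $EZ^3=2$ and $EZ^4=9$, its expectation is $-4\tau+O(\tau^2)$. For small fixed $\tau>0$, the Rao-type statistic thus diverges under the null hypothesis. This agrees with the inflated levels in their Tables 1 and 2.
\end{remark}

\section{Conclusions}

When only the mean and covariance are specified, a uniformly valid test of a composite hypothesis can have power on the scale $n^{-1/2}$ only under a structural condition. For affine problems at regular interior alternatives, Theorem \ref{thm:affine}(b) is that condition, and Theorem \ref{thm:affine} gives the optimal rate when it fails. The lower bounds for tests do not apply to procedures that are only pointwise asymptotically valid. The bounds on bias require only Fisher consistency.

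The rates are for fixed dimension, the constants are not sharp, and the tests use a known $\eps$. Two questions remain. One is which rational exponents occur for a given $m$. The other is whether one test attains Theorem \ref{thm:main}(i) for all $P$ when $\eps>0$ and the tails differ strongly between directions.

\section{Appendix}

We repeatedly use two inequalities. For vectors, $(\sum_{i\le k}x_i)(\sum_{i\le k}x_i)^T\preceq k\sum_{i\le k}x_ix_i^T$. For a positive measure $\nu$, $(\int z\,d\nu)(\int z\,d\nu)^T\preceq|\nu|T_\nu$.

\subsection{Appendix A (Proof of Proposition \ref{prop:lower})}

We tilt $P$ slightly, remove part of its tail, and put the removed mass into a Gaussian component.

\begin{lemma}\label{lem:build}
Let $P\in\M(\theta_0)$, $0\le\eps\le\zeta\le1/4$, $\zeta>0$ and $T=T_P(\eps)$. Let $|h|\le1/2$ and $\int h\,dP=0$. For $\theta\in\Theta$ put
\[
a_1=a-\int zh\,dP,\qquad A=D-\int zz^Th\,dP+T/8 .
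\]
If $a_1a_1^T\preceq\zeta A/2$, then some $Q\in\M(\theta)$ satisfies $\TV(Q,(1+h)P)\le\zeta$.
\end{lemma}

\begin{proof}
Choose $0\le\nu\le P$ with $|\nu|\le\eps$ and $T_\nu=T$. Put $\nu_1=\nu/4+(\zeta-|\nu|/4)P$. Then
\[
|\nu_1|=\zeta,\qquad \nu_1\le P/2\le(1+h)P,\qquad T_{\nu_1}\succeq T/4 .
\]
Its first moment $v_1=\int z\,d\nu_1=\frac14\int z\,d\nu$ satisfies $v_1v_1^T\preceq\eps T/16$. Define
\[
v=a_1+v_1,\qquad M=D+aa^T-\int zz^Th\,dP+T_{\nu_1}\ \succeq\ A+T/8 .
\]
Then $vv^T\preceq\zeta A+\eps T/8\preceq\zeta M$. So we may define
\[
\xi=\zeta\,\mathcal N\big(\mu(\theta_0)+v/\zeta,\ M/\zeta-vv^T/\zeta^2\big),
\]
allowing a singular covariance matrix. This measure has mass $\zeta$, with $\int z\,d\xi=v$ and $T_\xi=M$.

The probability measure $Q=(1+h)P-\nu_1+\xi$ satisfies $\int z\,dQ=a$ and $\int zz^T\,dQ=\Sigma(\theta)+aa^T$. Hence $Q\in\M(\theta)$, and it is within $\zeta$ of $(1+h)P$.
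\end{proof}

Now let $c\le1/8$ and $\theta\in\E(c\eps,cG,cs)$. Put $A_1=c\eps(D+cG)\succeq0$ and $x=(A_1+c^2s^2I)^{-1}a$. Since $aa^T\preceq A_1+c^2s^2I$, we have $x^T(A_1+c^2s^2I)x\le1$. Therefore $a=a_1+a_2$, where $a_1=A_1x$ and $a_2=c^2s^2x$ satisfy
\[
a_1a_1^T\preceq A_1,\qquad |a_2|\le cs .
\]

Because $P$ is regular, the Gram matrix of the monomials of degree at most two is nonsingular under $P$. It stays nonsingular when $P$ is restricted to a large enough fixed ball. There is thus a function $h$, equal to a quadratic polynomial on this ball and to zero outside, with
\[
\int h\,dP=0,\qquad \int zh\,dP=a_2,\qquad \int zz^Th\,dP=-csI,\qquad \sup|h|\le C_0cs .
\]
Here $C_0$ depends only on $P$. Take $c\le1/(2C_0)$ and $\zeta=\eps+c/n$. In Lemma \ref{lem:build} we have $A=D+csI+T/8\succeq D+cG\succeq0$, so $a_1a_1^T\preceq\zeta A/2$. Let $Q$ be given by that lemma, and put
\[
P_h=(1+h)P,\qquad F=(1-\eps/\zeta)Q+(\eps/\zeta)P_h .
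\]
Then $\TV(F,Q)\le\eps$ and $\TV(F,P_h)\le c/n$. The chi-square divergence of $P_h^n$ from $P^n$ is $(1+\int h^2dP)^n-1\le e^{C_0^2c^2}-1$. Hence
\[
\TV(F^n,P^n)\le c+\tfrac12\big(e^{C_0^2c^2}-1\big)^{1/2},
\]
which is at most $\gamma$ for small $c$.

\subsection{Appendix B (Proof of Proposition \ref{prop:upper})}

(a) Let $Q\in\M(\theta)$ with $\TV(F,Q)\le\eps$, and put $u=y-\mu(\theta)$. Note that $uu^Tw\preceq V_*$ and $|u|^4w\le\rho\le\|V_*\|^2$.

If $0\le\psi\le M$, Chebyshev's inequality shows that its sample mean satisfies, with probability at least $1-\delta$,
\[
|\bar\psi-E_F\psi|\le\Big(\frac{ME_F\psi}{n\delta}\Big)^{1/2}\le\frac{E_F\psi}2+\frac M{2n\delta}.
\]
Apply this to $1-w$ and $\rho$. Apply Markov's inequality to the squared Frobenius and Euclidean errors of $S_n(\theta)$ and $U_n(\theta)$. With probability at least $1-4\delta=1-\alpha$, all of the following hold:
\begin{gather*}
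\eps+F(w=0)\le\tilde q\le\eps+3F(w=0)+\frac2{n\delta},\qquad
E_F\rho\le\tilde\kappa\le3E_F\rho+\frac{2\|V_*\|^2}{n\delta},\\
\|S_n(\theta)-E_F[uu^Tw]\|\le e_n,\qquad
|U_n(\theta)-E_F[uw]|^2\le\frac{\tilde\kappa^{1/2}}{n\delta}.
\end{gather*}
We work on this event. Put $H=E_Q[uu^T(1-w)]$ and $v=E_Q[u(1-w)]$. By (\ref{model}),
\[
E_Q[uu^Tw]=\Sigma(\theta)-H,\qquad E_Q[uw]=-v .
\]
Also $Q(w=0)\le\tilde q$, so $vv^T\preceq\tilde qH$. For any vector $x$, replacing $Q$ by $F$ changes the expectation of $(x^Tu)^2w$ by at most $\eps x^TV_*x$. It changes that of $x^Tuw$ by at most $2\eps(x^TV_*x)^{1/2}$. It follows that
\begin{equation}\label{B1}
H\preceq A_n(\theta)\preceq H+2\eps V_*+2e_nI,\qquad
U_n(\theta)U_n(\theta)^T\preceq3\tilde qH+N_n .
\end{equation}
Since $H\succeq0$, this gives $\theta\in\C_n$.

(b) Use the same event with $Q=P$ and $\theta=\theta_0$, and put $G_1=G+\eps V$. Constants may depend on $L$. We have $E_F\rho\le E_P\rho+\eps\|V_*\|^2$. So (\ref{Vcond}) and Lemma \ref{lem:tail} give
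\[
\tilde q\le C\eta,\qquad \tilde\kappa\le C,\qquad \|G_1\|\le C,\qquad H+\eps V_*\preceq CG_1 .
\]
In particular $N_n\preceq C(\eps G_1+s^2I)$. For small $\eta$ we also have $\bar w\ge1-\tilde q/2\ge1/2$. Write $U_0=U_n(\theta_0)$. Since $\eta=\eps+s^2$, (\ref{B1}) yields
\begin{equation}\label{B2}
0\preceq A_n(\theta_0)\preceq CG_1,\qquad U_0U_0^T\preceq C(\eps G_1+s^2I).
\end{equation}
For every $\theta\in\Theta$ we have the identities
\begin{equation}\label{B3}
U_n(\theta)=U_0-\bar wa,\qquad
A_n(\theta)=D+A_n(\theta_0)+aU_0^T+U_0a^T-\bar waa^T .
\end{equation}
Completing the square gives
\[
A_n(\theta)\preceq D+A_n(\theta_0)+U_0U_0^T/\bar w\preceq D+C_1G_1 .
\]
If $\theta\in\C_n$, then $D+C_1G_1\succeq0$, and
\begin{align*}
aa^T&\preceq8U_n(\theta)U_n(\theta)^T+8U_0U_0^T\\
&\preceq C\{\eta(D+C_1G_1)+\eps G_1+s^2I\}\\
&\preceq C\eps\{D+(C_1+1)G_1\}+C's^2I .
\end{align*}
The last step uses the boundedness of $D$ and $G_1$. Thus $\theta\in\E(K\eps,KG_1,Ks)$ for a large enough $K$.

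\begin{thebibliography}{99}

\bibitem{BS} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

\bibitem{BHHJ} Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.

\bibitem{BM} Bertanha, M. and Moreira, M. J. (2020). Impossible inference in econometrics: theory and applications. \emph{J. Econometrics} 218, 247--270.

\bibitem{BCR} Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem{CZ} Castilla, E. and Zografos, K. (2022). On distance-type Gaussian estimation. \emph{J. Multivariate Anal.} 188, 104831.

\bibitem{DLLO} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.

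\bibitem{DKK} Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. \emph{SIAM J. Comput.} 48, 742--864.

\bibitem{Do} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.

\bibitem{DL} Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.

\bibitem{DW} Drusvyatskiy, D. and Wolkowicz, H. (2017). The many faces of degeneracy in conic optimization. arXiv:1706.03705.

\bibitem{FJMP} Felipe, A., Jaenada, M., Miranda, P. and Pardo, L. (2023). Restricted distance-type Gaussian estimators based on density power divergence and their applications in hypothesis testing. arXiv:2301.13519.

\bibitem{HMN} Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

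\bibitem{HS} He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21, 314--337.

\bibitem{KW} Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.

\bibitem{KOE} Kitamura, Y., Otsu, T. and Evdokimov, K. (2013). Robustness, infinitesimal neighborhoods, and moment restrictions. \emph{Econometrica} 81, 1185--1201.

\bibitem{LM} Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 393--410.

\bibitem{MVGS} Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.

\bibitem{NLL} Nishijima, M., Li, G. and Louren\c{c}o, B. F. (2026). Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013.

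\bibitem{Ro} Romano, J. P. (2004). On non-parametric testing, the uniform behaviour of the $t$-test, and related problems. \emph{Scand. J. Statist.} 31, 567--584.

\bibitem{RT} Ronchetti, E. and Trojani, F. (2001). Robust inference with GMM estimators. \emph{J. Econometrics} 101, 37--69.

\bibitem{SCV} Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{Innovations in Theoretical Computer Science}.

\bibitem{St} Sturm, J. F. (2000). Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.} 10, 1228--1248.

\bibitem{Zh} Zhang, T. (2019). General Gaussian estimation. \emph{J. Multivariate Anal.} 169, 234--247.

\end{thebibliography}

\end{document}
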